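# Approximate Simulation of Linear Systems under Impulses: The Optimal Precision up to a Factor Linear in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust approximate simulation bounds the output error between a disturbed concrete system and its abstraction. For impulse disturbances with dwell time $\tau$, the existing bound uses a quadratic simulation function. It needs a correction, and it can exceed the true error by an arbitrarily large factor. We estimate from both sides the best precision $\epsilon(\tau)$ of all causal, internally bounded interfaces. For a linear concrete system with $n$ exactly measured states and impulses in a symmetric compact convex set, we prove

$$\max\{\alpha,\beta,\gamma/\tau\}\le \epsilon(\tau)\le \alpha+8\sqrt n\,\beta+8n\,\gamma/\tau .$$

Here $\alpha$, $\beta$ and $\gamma$ are the separately optimized errors for no disturbance, one impulse, and bounded disturbances. The output norm is arbitrary, and one interface serves all dwell times. The coefficient of $\gamma/\tau$ cannot be less than $n/2$. If that coefficient is polynomial in $n$, the factor $\sqrt n$ is necessary up to $O(\log^2 n)$ for general norms on outputs that include the control input.

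## I. Introduction

### A. Motivation

In hierarchical control, a plan is made for a simple abstract system, and an interface translates it into an input for the concrete system. An approximate simulation relation bounds the distance between the two outputs [1]. The planner must leave this distance as a safety margin, so a loose bound can exclude every feasible plan.

Kurtz, Wensing and Lin [2] added disturbances to this framework. Motivated by foot impacts in legged robots, they considered impulses separated by a dwell time. Their error bound [2, Theorem 6] applies to a linear interface with a quadratic simulation function. It leaves open how large a margin is actually necessary.

We answer this question for linear concrete systems with exact state measurements, up to a factor of order $n$. The answer involves three quantities that do not depend on the dwell time: the best undisturbed tracking error, the best peak after one impulse, and the best peak under bounded disturbances.

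These three optima may require different controllers. The best response to one impulse need not decay, so repeating it can make the error accumulate. A good controller for bounded disturbances may be nonlinear and need not be defined on impulses. Our main step combines the two. It causally splits an impulse into a decaying response and a bounded virtual disturbance, with constants depending only on $n$.

### B. Related Work

Girard and Pappas [1] constructed simulation functions and interfaces for linear systems. Later work gave geometric characterizations [3], optimized quadratic error bounds by semidefinite programming [4], and extended the bounded-disturbance results of [2] to piecewise affine systems [5]. Recent papers treat nonlinear systems [6] and abstract inputs with jumps [7]. Dwell-time conditions for input-to-state stability of impulsive systems appear in [8]. The error estimates in these works are upper bounds attached to a chosen Lyapunov-type function.

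Optimal rejection of bounded disturbances is the subject of $L^1$ control [9], [10], where nonlinear controllers can outperform linear ones [11]. We use the optimal value of that problem as an ingredient. We know of no earlier comparison between it and the optimal value under impulse trains with constants depending only on the dimension.

Several tools come from analysis. Proposition 2 uses shift invariance in the manner of Borwein and Erdélyi's Nikolskii inequalities [12]. Lemma 1 uses the fact that the adjugate of a Euclidean contraction is a contraction, which underlies Schäffer's work on determinants and inverses [13]. The random frequencies in Theorem 2 are inspired by Bourgain's lower bound for Schäffer's problem, presented in [14].

Section II recalls and corrects the quadratic bound. Section III proves the new bounds and examines their sharpness. Section IV gives two examples, and Section V concludes.

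## II. Background

### A. Quadratic Simulation Functions

Let the concrete system be $\dot x_1=Ax_1+Bu_1+d$, $y_1=Cx_1$, and let the abstract system be $\dot x_2=A_2x_2+B_2u_2$, $y_2=C_2x_2$. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. Suppose that $M\succ0$, $\lambda>0$ and $K,P,Q$ satisfy

$$M\succeq C^TC,\qquad (A+BK)^TM+M(A+BK)\preceq-2\lambda M,$$

$$PA_2=AP+BQ,\qquad C_2=CP.$$

For any $R$ of matching size, consider the interface

$$u_1=Ru_2+Qx_2+K(x_1-Px_2). \tag{1}$$

When $d=0$, it is shown in [1] that $|y_1-y_2|\le\epsilon_0$, where

$$\epsilon_0=\max\Big\{|M^{1/2}(x_1(0)-Px_2(0))|,\ \lambda^{-1}|M^{1/2}(BR-PB_2)|\sup_t|u_2(t)|\Big\}.$$

### B. The Quadratic Bound under Impulses

Let $d$ consist of impulses of size less than $b_{max}$, at least $\tau$ apart. Put $\mu=b_{max}\sqrt{\lambda_{max}(M)}$. Theorem 6 of [2] asserts that

$$|y_1-y_2|\le\epsilon_0+\max\{\mu,\ \mu/(\lambda\tau)\}. \tag{2}$$

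**Remark 1.** Bound (2) is false as stated. Take $\dot x_1=-\lambda x_1+u_1+d$ and $y_1=x_1$, and let the abstract system be an undisturbed copy with the same initial state. Choose $M=P=R=1$ and $K=Q=0$, so that $\epsilon_0=0$. Impulses of size $b$ every $\tau$ seconds produce peaks tending to $b/(1-e^{-\lambda\tau})$. Since $1-e^{-u}<\min\{1,u\}$ for $u>0$, this contradicts (2) when $b$ is close to $b_{max}$. The error arises in the proof of [2, Proposition 2], where an upper bound on the simulation function is substituted into a term with a negative coefficient.

The repair is immediate. An impulse of age $s$ contributes at most $\mu e^{-\lambda s}$ to the output error, so superposition gives

$$|y_1-y_2|\le\epsilon_0+\frac{\mu}{1-e^{-\lambda\tau}}. \tag{3}$$

We take (3) as the benchmark. Section IV-B shows that it can be arbitrarily conservative with two states, for every choice of $M$, $K$ and $\lambda$.

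## III. Main Results

### A. Optimal Precision

From now on, consider

$$\Sigma_1:\begin{cases}\dot x_1=Ax_1+Bu_1+d\\ y_1=Cx_1+Ju_1\end{cases}\qquad \Sigma_2:\begin{cases}\dot x_2=f_2(x_2,u_2)\\ y_2=g_2(x_2),\end{cases}$$

with $x_1\in\mathbb R^n$ and any norm $\|\cdot\|$ on the output space. The term $Ju_1$ allows control effort to be penalized. Fix the initial states and a nonempty set $\mathcal U$ of inputs for which $\Sigma_2$ has a unique solution on $[0,\infty)$.

Let $\mathcal D=-\mathcal D\subset\mathbb R^n$ be a compact convex set containing a nonzero vector. We use two classes of disturbances.

- $\mathcal I_\tau$ consists of the impulse trains $d=\sum_k b_k\delta_{t_k}$ with $b_k\in\mathcal D$, $t_k\ge0$ and $t_{k+1}-t_k\ge\tau$. Trains may be finite or empty, and zero terms are discarded.
- $\mathcal W$ consists of the right-continuous functions $d:[0,\infty)\to\mathcal D$.

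Measurability in $d$ refers to the coordinates $(t_k,b_k)$ in the first case and to point values in the second. States are right-continuous. Deviations from an undisturbed trajectory obey the *error system*

$$\dot x=Ax+Bv+d,\qquad x(0^-)=0,\qquad z=Cx+Jv. \tag{4}$$

**Definition 1.** A *policy* for a disturbance class is a map $d\mapsto v$ such that $v(t)$ depends only on $d|_{[0,t]}$, is jointly measurable in $(t,d)$, and keeps $(x,v)$ bounded uniformly in $t$ and $d$. Its *cost* is $\sup_{d,t}\|z(t)\|$.

**Definition 2.** An *interface* for $\mathcal I_\tau$ is a causal map from $(u_2,d)$ to a locally integrable input $u_1[u_2,d]$ such that $d\mapsto u_1[u_2,d]-u_1[u_2,0]$ is a policy for each $u_2\in\mathcal U$. Its *precision* is $\sup_{u_2,d,t}\|y_1(t)-y_2(t)\|$.

The uniform bound in Definition 1 is what we mean by internal boundedness. Interfaces may be nonlinear, time-varying and dynamic, and (1) is an example. Impulses are exactly the jumps of $x_1$, so an interface needs only $u_2$ and the measured state history.

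We define five optimal values, with $\inf\emptyset=\infty$.

- $\epsilon(\tau)$ is the infimal precision of an interface for $\mathcal I_\tau$.
- $\rho(\tau)$ is the infimal cost of a policy for $\mathcal I_\tau$.
- $\alpha$ is the infimal precision when $d=0$.
- $\beta=\sup_{b\in\mathcal D}\inf_v\sup_t\|z(t)\|$, where $d=b\delta_0$ and $(x,v)$ must be bounded.
- $\gamma$ is the infimal cost of a policy for $\mathcal W$.

A policy for $\mathcal W$ sees the current disturbance. Our interface will apply such a policy only to signals that it generates itself, so no disturbance sensor is needed.

**Proposition 1.** For every $\tau>0$,

$$\max\{\alpha,\rho(\tau)\}\le\epsilon(\tau)\le\alpha+\rho(\tau),\qquad \rho(\tau)\ge\max\{\beta,\gamma/\tau\}.$$

*Proof.* Adding a policy to an interface for $d=0$ gives $\epsilon\le\alpha+\rho$. Restricting an interface to $d=0$ gives $\alpha\le\epsilon$.

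Given an interface, fix $u_2$ and set $v[d]=\frac12(u_1[u_2,d]-u_1[u_2,-d])$. This is a policy with output

$$z=\tfrac12(y_1[d]-y_2)-\tfrac12(y_1[-d]-y_2).$$

Hence $\rho\le\epsilon$. Single impulses belong to $\mathcal I_\tau$, so $\beta\le\rho$.

Finally, let $\pi$ be a policy for $\mathcal I_\tau$. For $d\in\mathcal W$ and $\theta\in[0,\tau)$, put

$$d_\theta=\sum_{k\ge0}d(\theta+k\tau)\,\delta_{\theta+k\tau}\in\mathcal I_\tau .$$

As measures, $\int_0^\tau d_\theta\,d\theta=d(t)\,dt$. The input $v=\int_0^\tau\pi[d_\theta]\,d\theta$ is causal and measurable. By Fubini's theorem and variation of constants, its state and output under $d$ are the integrals over $\theta$ of those under $d_\theta$. It is therefore a policy for $\mathcal W$, with cost at most $\tau$ times that of $\pi$. Thus $\gamma\le\tau\rho$. ∎

In the setting of Section II, the feedback $v=Kx$ gives $\beta\le\mu$ and $\gamma\le\mu/\lambda$. So the maximum in (2), with the true gains in place of their estimates, is a *lower* bound. We now ask how far the truth can lie above it.

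### B. Linear Interfaces

We first keep the feedback fixed. Let $A_K=A+BK$ be Hurwitz, and set

$$H(t)=(C+JK)e^{A_Kt},\qquad h(p)=\max_{b\in\mathcal D}p^Tb.$$

With $\|\cdot\|_*$ the dual norm, define

$$\beta_K=\sup_{t\ge0,\ b\in\mathcal D}\|H(t)b\|,\qquad \gamma_K=\sup_{\|\ell\|_*\le1}\int_0^\infty h(H(t)^T\ell)\,dt.$$

**Proposition 2.** The cost of $v=Kx$ on $\mathcal I_\tau$ is

$$\rho_K(\tau)=\sup_{\|\ell\|_*\le1}\ \sup_{s_0\ge0,\ s_{k+1}\ge s_k+\tau}\ \sum_{k\ge0} h(H(s_k)^T\ell), \tag{5}$$

and

$$\max\{\beta_K,\gamma_K/\tau\}\le\rho_K(\tau)\le\beta_K+n\gamma_K/\tau .$$

*Proof.* The output is $\sum_kH(s_k)b_k$, where the $s_k$ are the ages of the impulses. Writing its norm as a supremum over $\ell$ and maximizing over each $b_k$ gives (5). Keeping one term gives $\rho_K\ge\beta_K$. Averaging over $s_k=\theta+k\tau$ with $\theta\in[0,\tau)$ gives $\rho_K\ge\gamma_K/\tau$.

For the upper bound, consider the seminorms

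$$h_t(p)=h(e^{A_K^Tt}p),\qquad \nu(p)=\int_0^\infty h_t(p)\,dt,$$

and put $\sigma(t)=\sup_{\nu(p)\le1}h_t(p)$. By continuity, every $h_t$ vanishes on $\ker\nu$. Since $\nu(e^{A_K^Tu}p)\le\nu(p)$ for $u\ge0$, the function $\sigma$ is nonincreasing.

Auerbach's lemma gives a basis $p_1,\dots,p_r$ of $\mathbb R^n/\ker\nu$ such that $\nu(p_i)=1$ and every vector of the unit ball has coordinates in $[-1,1]$. Hence $\sigma(t)\le\sum_ih_t(p_i)$, and so $\int_0^\infty\sigma\le n$.

The term $k=0$ in (5) is at most $\beta_K$. Because $s_k\ge k\tau$, the other terms sum to at most $\gamma_K\sum_{k\ge1}\sigma(k\tau)\le n\gamma_K/\tau$. ∎

In the setting of Section II, interface (1) therefore keeps the error below $\epsilon_0+\rho_K(\tau)$. This never exceeds (3), since the $k$th term of (5) is at most $\mu e^{-\lambda k\tau}$.

### C. General Interfaces

Proposition 2 requires one linear feedback to achieve both gains. The next lemma lets us remove that requirement. It makes any bounded trajectory decay at a prescribed rate, using a virtual input directed along its initial state.

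**Lemma 1.** Let $(x,v)$ be a bounded solution of $\dot x=Ax+Bv$ with $x(0)=b\ne0$. Suppose that $z=Cx+Jv$ satisfies $\|z(t)\|\le\beta_0$ for all $t\ge0$. For every $\kappa>0$ there are a pair $(x_b,v_b)=O(e^{-\kappa t})$ and a smooth scalar function $w_b$ such that

$$\dot x_b=Ax_b+Bv_b-w_b(t)\,b,\qquad x_b(0)=b, \tag{6}$$

and, for all $t\ge0$,

$$\|Cx_b(t)+Jv_b(t)\|\le\big(1+3\sqrt{n/2}\big)\beta_0e^{-\kappa t},\qquad |w_b(t)|\le4n\kappa e^{-\kappa t}. \tag{7}$$

*Proof.* **Step 1: fit a linear model to the trajectory.** Let

$$G=\int_0^\infty e^{-2\kappa t}x(t)x(t)^Tdt$$

have rank $r$, so $1\le r\le n$. Write $G=TT^T$ with $T\in\mathbb R^{n\times r}$ injective. By continuity, $x(t)$ lies in the range of $T$. Thus $x=Tq$, where $q$ is bounded and Lipschitz and

$$\int_0^\infty e^{-2\kappa t}qq^Tdt=I_r. \tag{8}$$

Define

$$F=\int_0^\infty e^{-2\kappa t}\dot qq^Tdt,\qquad L=\int_0^\infty e^{-2\kappa t}vq^Tdt.$$

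The state equation and integration by parts give, respectively,

$$TF=AT+BL,\qquad F+F^T=2\kappa I-q(0)q(0)^T\preceq2\kappa I. \tag{9}$$

For $a\in\mathbb R^r$ we have $(CT+JL)a=\int_0^\infty e^{-2\kappa t}z(t)\,q(t)^Ta\,dt$. By (8) and Cauchy–Schwarz,

$$\|(CT+JL)a\|\le\beta_0|a|/\sqrt{2\kappa}. \tag{10}$$

**Step 2: transfer the trajectory gradually to the model.** Put $g(t)=2\kappa e^{-2\kappa t}q(t)$, and solve $\dot\xi=F\xi+g$ with $\xi(0)=0$. By (9), the pair

$$\tilde x=e^{-2\kappa t}x+T\xi,\qquad \tilde v=e^{-2\kappa t}v+L\xi$$

satisfies $\dot{\tilde x}=A\tilde x+B\tilde v$ and $\tilde x(0)=b$. By (8),

$$\|e^{\kappa t}g\|_{L^2}=2\kappa\sqrt r. \tag{11}$$

**Step 3: build a scalar filter that cancels the model's poles.** Define

$$\Theta(s)=(sI-F)\big((s+4\kappa)I-F\big)^{-1},\qquad \phi(s)=\det\Theta(s).$$

By (9), all poles lie in $\operatorname{Re}s\le-3\kappa$. If $\operatorname{Re}s\ge-\kappa$, then $Z=(s+2\kappa)I-F$ satisfies $Z+Z^*\succeq0$. Hence $\Theta=(Z-2\kappa I)(Z+2\kappa I)^{-1}$ is a contraction. The singular values of its adjugate are products of $r-1$ singular values of $\Theta$. Therefore

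$$|\phi(s)|\le1,\qquad |\operatorname{adj}\Theta(s)|\le1\qquad(\operatorname{Re}s\ge-\kappa). \tag{12}$$

At infinity, $\phi(s)=1-4\kappa r/s+O(s^{-2})$. So $1-\phi$ is the Laplace transform of a real smooth function $w$ with $w(0)=4\kappa r$.

The function $W(t)=e^{\kappa t}w(t)$ decays exponentially, and $\hat W(i\omega)=1-\phi(i\omega-\kappa)$. By (12),

$$|\hat W(i\omega)|^2\le2\operatorname{Re}\hat W(i\omega).$$

The right side is the Fourier transform of the continuous even function $W(|t|)$, and it is nonnegative. Fourier inversion and Plancherel's theorem now give

$$|W(t)|\le W(0)=4\kappa r,\qquad \|W\|_{L^2}^2\le W(0)=4\kappa r. \tag{13}$$

**Step 4: filter the trajectory.** With $*$ denoting convolution on $[0,t]$, set

$$w_b=w,\qquad x_b=\tilde x-w*\tilde x,\qquad v_b=\tilde v-w*\tilde v.$$

Equation (6) follows from $\frac d{dt}(w*\tilde x)=w(t)b+w*\dot{\tilde x}$. The bound on $w_b$ follows from (13).

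Let $\zeta=\xi-w*\xi$ and $z_0(t)=e^{-2\kappa t}z(t)$. Then

$$Cx_b+Jv_b=z_0-w*z_0+(CT+JL)\zeta. \tag{14}$$

The first term has norm at most $\beta_0e^{-\kappa t}$. By (13), the second satisfies

$$\|(w*z_0)(t)\|\le\beta_0e^{-\kappa t}\int_0^t|W(t-s)|e^{-\kappa s}ds\le\sqrt{2r}\,\beta_0e^{-\kappa t}.$$

For the third, take Laplace transforms with $\operatorname{Re}s$ large:

$$\hat\zeta=\phi(s)(sI-F)^{-1}\hat g=\big((s+4\kappa)I-F\big)^{-1}\operatorname{adj}\Theta(s)\,\hat g.$$

Thus $\dot\zeta=(F-4\kappa I)\zeta+g_1$ and $\zeta(0)=0$, where $\hat g_1=(\operatorname{adj}\Theta)\hat g$. By (11), (12) and Plancherel's theorem, $\|e^{\kappa t}g_1\|_{L^2}\le2\kappa\sqrt r$. By (9), $|e^{(F-4\kappa I)t}|\le e^{-3\kappa t}$. Hence

$$e^{\kappa t}|\zeta(t)|\le\int_0^te^{-2\kappa(t-s)}e^{\kappa s}|g_1(s)|\,ds\le\sqrt{\kappa r}.$$

By (10), the third term of (14) has norm at most $\sqrt{r/2}\,\beta_0e^{-\kappa t}$. Adding the three estimates gives (7). The same estimates, with the bounded signal $(x,v)$ in place of $z$, give $(x_b,v_b)=O(e^{-\kappa t})$. ∎

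The controller cannot apply the virtual input $-w_b(t)b$. It can, however, treat the opposite signal as a bounded disturbance and reject it with a second policy. This gives our main result.

**Theorem 1.** For the systems and interfaces of Section III-A and every $\tau>0$,

$$\max\{\alpha,\beta,\gamma/\tau\}\le\epsilon(\tau)\le\alpha+8\sqrt n\,\beta+8n\,\gamma/\tau. \tag{15}$$

Moreover, let $\bar\alpha>\alpha$, $\bar\beta>\beta$ and $\bar\gamma>\gamma$ be finite. Then one interface, independent of $\tau$, has precision at most $\bar\alpha+8\sqrt n\,\bar\beta+8n\bar\gamma/\tau$ on $\mathcal I_\tau$ for every $\tau>0$.

*Proof.* The lower bound is Proposition 1. The upper bound is trivial if $\alpha$, $\beta$ or $\gamma$ is infinite, and otherwise follows from the last assertion. To prove that assertion, set

$$\kappa=\frac{\bar\beta}{\sqrt n\,\bar\gamma},\qquad S=1+\frac1{\kappa\tau}.$$

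The number $S$ is used only in the estimates. Every train in $\mathcal I_\tau$ satisfies

$$\sum_{t_k\le t}e^{-\kappa(t-t_k)}\le\frac1{1-e^{-\kappa\tau}}\le S. \tag{16}$$

**Responding to the impulses.** In the span of $\mathcal D$, choose a polytope $\mathcal P$ with $\mathcal D\subset\mathcal P\subset1.1\,\mathcal D$. Triangulating its boundary gives measurable weights $\theta_p(b)\ge0$, indexed by its vertices, such that for $b\in\mathcal D$,

$$b=\sum_p\theta_p(b)\,p,\qquad \sum_p\theta_p(b)\le1,\qquad \theta_p(0)=0.$$

By scaling, each vertex $p$ starts a bounded trajectory with output peak at most $1.1\bar\beta$. Apply Lemma 1 to obtain $(x_p,v_p,w_p)$. For $d=\sum_kb_k\delta_{t_k}$, define

$$(x^{\rm I},v^{\rm I})(t)=\sum_{t_k\le t}\sum_p\theta_p(b_k)\,(x_p,v_p)(t-t_k),$$

$$f(t)=\sum_{t_k\le t}\sum_p\theta_p(b_k)\,w_p(t-t_k)\,p.$$

By (6),

$$\dot x^{\rm I}=Ax^{\rm I}+Bv^{\rm I}+d-f. \tag{17}$$

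Let $|\cdot|_{\mathcal D}$ be the norm on the span of $\mathcal D$ with unit ball $\mathcal D$. Since $1+3\sqrt{n/2}\le3.13\sqrt n$, estimates (7) and (16) give

$$\|Cx^{\rm I}+Jv^{\rm I}\|\le3.5\sqrt n\,\bar\beta S,\qquad |f|_{\mathcal D}\le4.4\,n\kappa S. \tag{18}$$

**Rejecting the virtual disturbance.** Choose a policy $\pi$ for $\mathcal W$ with cost at most $\bar\gamma$. Replacing it by $\frac12(\pi[d]-\pi[-d])$, we may assume $\pi[0]=0$.

The size of $f$ depends on the unknown $\tau$, so we cut $f$ into layers of fixed thickness $\Delta=0.1\,n\kappa$. For $j=0,1,\dots$, put

$$f_j(t)=\min\Big\{1,\ \big(|f(t)|_{\mathcal D}/\Delta-j\big)_+\Big\}\,\frac{f(t)}{|f(t)|_{\mathcal D}},$$

with $f_j(t)=0$ when $f(t)=0$. Each $f_j(t)$ is a continuous function of $f(t)$, and $f$ is right-continuous. Hence $f_j\in\mathcal W$. Also $f=\Delta\sum_jf_j$. By (18), at most $44S+1\le45S$ layers are not identically zero.

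Let $v^{\rm II}=\Delta\sum_j\pi[f_j]$, and let $x^{\rm II}$ be the state of (4) with input $v^{\rm II}$ and disturbance $f$. By linearity of (4),

$$\|Cx^{\rm II}+Jv^{\rm II}\|\le45S\Delta\bar\gamma=4.5\sqrt n\,\bar\beta S. \tag{19}$$

**Combining the parts.** By (17), the input $v=v^{\rm I}+v^{\rm II}$ under the true disturbance $d$ produces the state $x^{\rm I}+x^{\rm II}$. This input is causal, measurable, independent of $\tau$, and zero when $d=0$.

For each $\tau$, the state and input are uniformly bounded. For the first part this follows from Lemma 1 and (16). For the second it follows from Definition 1 and the bound on the number of layers. So $v$ is a policy, and by (18) and (19) its cost is at most

$$8\sqrt n\,\bar\beta S=8\sqrt n\,\bar\beta+8n\bar\gamma/\tau.$$

Adding an interface for $d=0$ with precision at most $\bar\alpha$ completes the proof. ∎

The upper bound in (15) is at most $17n$ times the lower bound. In particular, finite precision is possible for one dwell time, or equivalently for all, exactly when $\alpha$, $\beta$ and $\gamma$ are finite. The theorem assumes neither stabilizability nor the equations for $P$ and $Q$. On a particular system (3) may be smaller than the upper bound in (15), but (3) has no comparable guarantee of near-optimality.

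**Remark 2.** The dwell time enters the construction's estimates only through (16). Suppose instead that each closed interval of length $s$ contains at most $N_0+s/\tau$ impulses, with $N_0\ge1$. The sum in (16) is then at most

$$\int_0^\infty\kappa e^{-\kappa s}(N_0+s/\tau)\,ds=N_0+\frac1{\kappa\tau}.$$

Under this average dwell time, the same interface has precision at most $\bar\alpha+8\sqrt n\,N_0\bar\beta+8n\bar\gamma/\tau$.

### D. Sharpness

For a fixed stabilizable system, the lower bound on $\rho$ becomes exact at both extremes of the dwell time.

**Proposition 3.** If $(A,B)$ is stabilizable, then $\tau\rho(\tau)\to\gamma$ as $\tau\to0$, and $\rho(\tau)\to\beta$ as $\tau\to\infty$.

*Proof.* Fix a stabilizing gain $K$. Then $\beta$ and $\gamma$ are finite. For a signal $g$, let $\xi$ solve $\dot\xi=(A+BK)\xi+g$ with $\xi(0)=0$. By Proposition 1, only upper bounds are needed.

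For $d\in\mathcal I_\tau$, put

$$q(t)=\sum_{t_k\le t}\big(1-(t-t_k)/\tau\big)_+b_k,\qquad f=\sum_kb_k\mathbf 1_{[t_k,t_k+\tau)}.$$

Then $q(t)\in\mathcal D$, $f\in\mathcal W$ and $\dot q=d-f/\tau$. Take $g=Aq$ and a policy $\pi$ for $\mathcal W$, with state $x^\pi$ under $f$. The input $v=\pi[f]/\tau+K\xi$ produces the state $q+x^\pi/\tau+\xi$ under $d$. Since $q$ and $\xi$ are bounded independently of $\tau$, we get $\rho(\tau)\le\gamma/\tau+O(1)$.

Next, let $(x,v)$ be a bounded trajectory from $b$, and take $g=\kappa e^{-\kappa t}x$. The pair $(e^{-\kappa t}x+\xi,\ e^{-\kappa t}v+K\xi)$ is an exponentially decaying trajectory from $b$. Its output peak exceeds the original peak by at most $O(\kappa)$.

Given $\eta>0$, choose a polytope between $\mathcal D$ and $(1+\eta)\mathcal D$. By the preceding paragraph, each vertex has an exponentially decaying response with peak at most $(1+\eta)\beta+\eta$. Superpose these responses as in the definition of $(x^{\rm I},v^{\rm I})$. The total contribution of all impulses but the latest tends to zero as $\tau\to\infty$. Now let $\eta\to0$. ∎

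Uniformly over systems, however, the dependence on $n$ is necessary. In the next theorem $y_2=0$ and $x_1(0^-)=0$, so that $\alpha=0$ and $\epsilon=\rho$.

**Theorem 2.**

(a) Let $n\ge1$, $a\ge0$ and $0\le c<\lceil n/2\rceil$. There is a system of order $n$, with $A$ Hurwitz, $J=0$, scalar output and $\mathcal D$ a Euclidean ball, for which $\epsilon(1)>a\beta+c\gamma$.

(b) For every $p>0$ there is $c_p>0$ such that, for all large $n$, some system of order at most $n$, with $J\ne0$ and a suitable output norm, satisfies

$$\beta\le1,\qquad \gamma\le n^{-p},\qquad \epsilon(1)\ge c_p\frac{\sqrt n}{\log^2n}.$$

*Proof.* (a) Let $m=\lceil n/2\rceil$. The Fejér kernel

$$\Phi(t)=\sum_{|j|<m}(1-|j|/m)e^{2\pi ijt}$$

is nonnegative, has period 1 and mean 1, and satisfies $\max\Phi=\Phi(0)=m$. Since $2m-1\le n$, for $\eta>0$ there is a realization $Ce^{At}b=e^{-\eta t}\Phi(t)$ of order $n$ with $A$ Hurwitz.

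Take $B=0$ and, at first, $\mathcal D=[-b,b]$. Then $\beta=m$ and

$$\gamma\le\int_0^\infty e^{-\eta t}\Phi(t)\,dt\le\frac1{1-e^{-\eta}}.$$

Impulses $b$ at the integers give $\rho(1)\ge m/(1-e^{-\eta})$. Hence $\rho(1)>a\beta+c\gamma$ for small $\eta$.

Now enlarge the segment to a thin centered ellipsoid. This does not decrease $\rho(1)$. It changes $\beta$ and $\gamma$ arbitrarily little, because $A$ is Hurwitz. A change of state coordinates turns the ellipsoid into a ball.

(b) Put $k=\lceil(p+1)\log_2n\rceil$, $m=\lfloor n/(6k)\rfloor$ and $N=4^k$.

**The frequencies.** Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\{-N,\dots,N\}$, and set

$$\psi(s)=\frac1m\sum_{j=1}^m\cos(2\pi\omega_js).$$

Then $\psi(0)=1$, $|\psi|\le1$ and $|\sin(\pi s)\,\mathbb E\psi(s)|\le1/(2N+1)$.

By Hoeffding's inequality, $\Pr(|\psi(s)-\mathbb E\psi(s)|>u)\le2e^{-mu^2/2}$. Apply this at $Nm$ equally spaced points of a period, and use that $\psi-\mathbb E\psi$ is $4\pi N$-Lipschitz. Some choice of frequencies then has

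$$\|\psi-\mathbb E\psi\|_\infty\le\sqrt{2\log(4Nm)/m}+2\pi/m=O(k/\sqrt n).$$

Fix this choice. For $0\le l<k$, put $\psi_l(s)=\psi(s)\sin^2(2^l\pi s)$. Since $\sin^2(2^l\pi s)\le2^l|\sin\pi s|$, there is an absolute constant $c_0$ such that, for large $n$,

$$\|\psi_l\|_\infty\le2^{-k}+\|\psi-\mathbb E\psi\|_\infty\le c_0k/\sqrt n. \tag{20}$$

**The system.** Let $\mathcal T$ be the space of real 1-periodic trigonometric polynomials with frequencies in

$$\{\pm\omega_1,\dots,\pm\omega_m\}+\{0,\pm2^0,\pm2^1,\dots,\pm2^{k-1}\},$$

with the supremum norm. It contains $\psi$ and every $\psi_l$, and its dimension is at most $2m(2k+1)\le n$.

The state space is the dual space $\mathcal T^*$. Define $A$ by $\langle Ax,g\rangle=\langle x,g'\rangle$, and let $E_s$ denote evaluation at $s$. Then $e^{At}$ is an isometry and $e^{At}E_s=E_{s+t}$. Take a scalar input and

$$B=E_0,\qquad \mathcal D=[-E_0,E_0],\qquad z=(x,v),\qquad \|z\|=\max\{\|x\|_{\mathcal T^*},\,n^{-p}|v|\}.$$

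The input $v=0$ shows that $\beta\le1$. The policy defined by $Bv=-d$ shows that $\gamma\le n^{-p}$.

**The lower bound.** Apply a policy of cost $r$ to the train $\sum_{j\ge0}E_0\delta_j$, and put $\xi(t)=e^{-At}x(t)$. Since $E_{-j}=E_0$,

$$\dot\xi=v(t)E_{-t}+\sum_{j\ge0}E_0\delta_j,\qquad \|\xi\|_{\mathcal T^*}\le r,\qquad |v|\le n^pr.$$

Let $\chi_l$ be the even 1-periodic function that equals $1/\sin^2(2^l\pi t)$ on $(2^{-l-2},2^{-l-1}]$ and vanishes elsewhere in $[0,1/2]$. On that interval it decreases from 2 to 1, so its total variation per period is at most 8. Define

$$g_t=\psi-\sum_{l<k}\chi_l(t)\,\psi_l\in\mathcal T.$$

If $t$ is within $2^{-k-1}$ of an integer, then $g_t=\psi$. At all other times, $g_t(-t)=0$.

Consider the bounded function $\langle\xi(t),g_t\rangle$ on $[j-\frac12,j+\frac12]$, for $j\ge1$. The jumps of $\xi$ and $g_t$ never coincide, so the product rule splits its increment into three parts.

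- The impulse contributes $\psi(0)=1$.
- The control contributes $\int v(t)g_t(-t)\,dt$, of absolute value at most $2^{-k}n^pr\le r/n$.
- By (20), the variation of $g_t$ contributes at most $8c_0k^2r/\sqrt n$ in absolute value.

A bounded function cannot gain a fixed positive amount in every period. Therefore

$$1\le r\big(1/n+8c_0k^2/\sqrt n\big),$$

which proves (b). ∎

Suppose that a bound $\epsilon(\tau)\le\alpha+a_n\beta+c_n\gamma/\tau$ holds for all systems of order at most $n$ in the setting of Section III-A. Part (a) forces $c_n\ge n/2$, whatever $a_n$ is. If $c_n$ is polynomially bounded, part (b) forces $a_n=\Omega(\sqrt n/\log^2n)$. In particular, the upper bound of Proposition 2 becomes false when $\beta_K$ and $\gamma_K$ are replaced by the optimal values.

## IV. Examples

### A. The Planar Robot

The robot of [2] is a planar triple integrator with $K=-[\,52I\ \ 52.3I\ \ 13I\,]$, $\lambda=1.1$ and $\epsilon_0=0.2258$. An impulse $b$ displaces its position by $(-0.2,-0.2)$, and $\tau=2.5$. The margin reported there is $0.678$. The corrected formula (3) turns this into about $0.709$.

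Take $\mathcal D=[-b,b]$. The position response to a unit displacement is the function $\varphi$ with Laplace transform

$$\hat\varphi(s)=\frac{s^2+13s+52.3}{s^3+13s^2+52.3s+52}.$$

Its poles are $-a$ and $-a-c\pm i\omega$, with $a\approx1.472$, $c\approx4.29$ and $\omega\approx1.45$. The function $-\dot\varphi$ is a positive multiple of

$$e^{-at}\big[1-e^{-ct}\big(\cos\omega t+(c/\omega)\sin\omega t\big)\big],$$

which is nonnegative because $1+ct\le e^{ct}$. So $\varphi$ decreases from 1 to 0, and (5) gives

$$\rho_K(2.5)=0.2\sqrt2\,\sum_{k\ge0}\varphi(2.5k)\approx0.295.$$

The original interface therefore needs a margin of at most about $0.52$. The margin used in [2] was safe despite Remark 1. Proposition 1 also shows that no policy can reduce the impulse contribution below $|Cb|\approx0.283$.

### B. A Slow Mode

For $0<\eta\le1$, take

$$A=\operatorname{diag}(-1,-\eta),\qquad B=0,\qquad C=[\,1\ \ \eta\,],\qquad J=0,$$

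with $\mathcal D$ the unit ball and $\tau=1$. Since $|Ce^{At}|\le e^{-t}+\eta e^{-\eta t}$, both $\beta$ and $\gamma$ are at most 2, as are $\beta_K$ and $\gamma_K$. Theorem 1 bounds the impulse contribution independently of $\eta$, and Proposition 2 gives $\rho(1)\le6$.

Every quadratic certificate from Section II has $\lambda\le\eta$ and $\mu\ge1$. The impulse terms in (2) and (3) are therefore at least $1/\eta$, which is unbounded as $\eta\to0$.

## V. Conclusion

For a linear concrete system with exact state measurements, we determined the best precision of causal, internally bounded interfaces under impulse trains up to a factor of order $n$. The estimate uses three separately optimized quantities, and one interface meets it, with arbitrarily small slack in each, for all dwell times. The linear dependence on $n$ cannot be avoided in an estimate of this form.

Two questions remain. Our lower bound on the coefficient of $\beta$ uses a non-Euclidean norm and a penalized input, and we do not know whether a constant coefficient suffices for Euclidean outputs. Also, the interface of Theorem 1 has memory and is built from near-optimal solutions of the three simpler problems. We have not shown that it has a finite-dimensional realization or that it can be computed efficiently.
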